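\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On the probability of failure in the Bai-Yin Theorem for random matrices with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that heavy tails affect only one of the two extreme singular values of an $N\times n$ random matrix. If the entries have bounded fourth moments, the smallest singular value is within $\eps\sqrt n$ of $\sqrt N-\sqrt n$ with probability $1-C\exp(-cn\eps^{3/2})$, with no polynomial error term. This requires only a conditional variance bound for quadratic forms, and neither the rows nor their coordinates have to be independent. For the largest singular value we find the optimal polynomial term, and for regularly varying tails we compute the probability of a deviation up to a factor $1+o(1)$.
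\end{abstract}

\section{Introduction}
This article asks how likely the conclusion of the Bai-Yin Theorem is to fail for a matrix of a given size whose entries have heavy tails. Let us recall the classical statement.

\begin{Theorem}[\cite{BY}]
Fix a random variable $\xi$ with mean $0$, variance $1$ and a finite fourth moment, and let $A$ be the $N\times n$ corner of an infinite array of independent copies of $\xi$. If $n\to\infty$ and $n/N\to\beta\in(0,1]$, then almost surely $s_{\min}(A)/\sqrt N\to1-\sqrt\beta$ and $s_{\max}(A)/\sqrt N\to1+\sqrt\beta$.
\end{Theorem}

Mendelson and Paouris \cite{MP} proved a version for fixed dimensions. If $\xi$ is symmetric, $\E|\xi|^q\le L$ for some $q>4$, and $\beta=n/N$, then all the singular values lie in $[\sqrt N-c_4\sqrt n,\sqrt N+c_4\sqrt n]$ with probability at least $1-c_2/(\beta n^{c_3})$, where the constants depend on $q$ and $L$. In that setting our results give the following.

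\medskip
\noindent{\bf Sharp quantitative Bai-Yin Theorem.} {\it Let $q>4$ and $N\ge n$, and let $A=(\xi_{ij})$ be an $N\times n$ matrix with independent entries satisfying $\E\xi_{ij}=0$, $\E\xi_{ij}^2=1$ and $\E|\xi_{ij}|^q\le L$. For every $0<\eps\le1$,
\begin{align*}
Pr\big(|s_{\min}(A)-(\sqrt N-\sqrt n)|>\eps\sqrt n\big)&\le C\exp(-cn\eps^{3/2}),\\
Pr\big(|s_{\max}(A)-(\sqrt N+\sqrt n)|>\eps\sqrt n\big)&\le C\exp(-cn\eps^{3/2})+C(Nn)^{1-q/4},
\end{align*}
where $C,c>0$ depend only on $q$ and $L$.}
\medskip

Thus symmetry is not needed, $c_4$ becomes $1+\eps$, and the polynomial term is absent at the lower edge. At the upper edge that term is optimal (Remark \ref{rem:opt}). The expression $n\eps^{3/2}$ cannot be improved even for gaussian entries, in view of the Tracy-Widom limit (see \cite{FS,LR}). The contrast between the two estimates leads to the questions we study.

\begin{Question}\label{qu}
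1. What has to be assumed about the rows of $A$ for $s_{\min}(A)$ to satisfy the same deviation inequality as in the gaussian case?

\noindent 2. When the entries have polynomial tails, what exactly is the probability that $s_{\max}(A)$ exceeds $\sqrt N+(1+\eps)\sqrt n$?
\end{Question}

For the first part we use the next assumption, in which $\E_k$ is the conditional expectation given $X_1,\dots,X_k$.

\begin{Assumption}\label{ass}
The rows $X_1,\dots,X_N\in\R^n$ of $A$ satisfy, for every $k$ and every positive semidefinite matrix $B$,
$$
\E_{k-1}X_kX_k^\top=I,\qquad \E_{k-1}\big(\inr{BX_k,X_k}-\tr B\big)^2\le K\tr B^2 .
$$
\end{Assumption}

Expanding the square shows that independent entries with mean $0$, variance $1$ and fourth moments at most $L$ satisfy it with $K=\max\{2,L\}$. Independent isotropic log-concave rows satisfy it with $K=8$, by a theorem of Letwin \cite{Let}. It also allows the law of each row to be chosen after the previous rows have been seen.

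Earlier work falls into three groups. The first gives the order $\sqrt n$ under weak assumptions. Tikhomirov \cite{Tik} proved it for isotropic rows of controlled length whose marginals have $q>4$ moments, and \cite{AZ} contains a dimension-free version. The bound $s_{\min}(A)\ge\sqrt N-C\sqrt n$ holds with exponentially high probability under moment assumptions on the marginals \cite{KM,Oli,Yas}. These assumptions on a row are of a weaker type than ours, but the constant $C$ is not sharp.

The second group consists of limit theorems. Chafa\"{\i} and Tikhomirov \cite{CT} obtained the sharp limits for rows with dependent coordinates by rank one updates, and asked whether that method can reach the Tracy-Widom scale. When $N$ and $n$ are proportional, the fluctuations for heavy-tailed entries were identified in \cite{DY} at the upper edge and in \cite{BLX} at the lower edge. A local law and the Tracy-Widom limit were recently proved under high probability concentration of quadratic forms \cite{MM,CL}.

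The third group consists of deviation inequalities with the exponent $3/2$. They are known for gaussian and for symmetric subgaussian entries \cite{LR,FS,BvH}, and their proofs use exact models or moments of high order. We are not aware of such an inequality for entries with only finitely many moments. Our first result shows that at the lower edge Assumption \ref{ass} is enough.

\medskip
\noindent{\bf Theorem A.} {\it Let $N\ge n$ and let $A$ satisfy Assumption \ref{ass}. There are $C,c>0$, depending only on $K$, such that for every $0<\eps\le1$:
\begin{description}
\item{1.} $Pr\big(|s_{\min}(A)-(\sqrt N-\sqrt n)|>\eps\sqrt n\big)\le C\exp(-cn\eps^{3/2})$.
\item{2.} If $N-n\ge\log^3N$ and $\gamma=1-\sqrt{n/N}$, then
$$
Pr\big(|s_{\min}(A)-(\sqrt N-\sqrt n)|>\eps\gamma\sqrt n\big)\le C\exp(-c\gamma n\eps^{3/2}).
$$
\end{description}}

Part 2 is meant for almost square matrices. For $N\le2n$ it says that $s_{\min}(A)$ equals $\sqrt N-\sqrt n$ up to a relative error of order $(N-n)^{-2/3}$.

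To describe the upper edge, put
$$
w=(Nn)^{1/4},\qquad \Lambda_p=\sum_{i,j}\E\min\{1,|\xi_{ij}|/w\}^p .
$$

\noindent{\bf Theorem B.} {\it Let $N\ge n$ and let $A$ have independent entries with mean $0$, variance $1$ and fourth moments at most $L$.
\begin{description}
\item{1.} For every $p\ge4$ there are $C,c>0$, depending only on $p$ and $L$, such that for $0<\eps\le1$,
$$
Pr\big(|s_{\max}(A)-(\sqrt N+\sqrt n)|>\eps\sqrt n\big)\le C\exp(-cn\eps^{3/2})+C\Lambda_p .
$$
\item{2.} Assume that the entries are copies of a fixed $\xi$ and that $u\mapsto Pr(|\xi|>u)$ is regularly varying. There is $C_\xi$ with the following property. Let $n\to\infty$, let $N=N(n)\ge n$, and let $\eps=\eps(n)$ be bounded, with $n\min\{\eps,1\}^{3/2}\ge C_\xi\log N$. Then, for $x=\sqrt N+(1+\eps)\sqrt n$,
$$
Pr\big(s_{\max}(A)>x\big)=(1+o(1))\,Nn\,Pr(|\xi|>\theta),
$$
where $\theta\ge w$ solves $(\theta+N/\theta)(\theta+n/\theta)=x^2$.
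\end{description}}

For a fixed $\xi\in L_4$ and $p>4$, $\Lambda_p\to0$ by dominated convergence, so part 1 is effective under the original hypothesis of Bai and Yin. Part 2 is an analogue of the single jump asymptotics for sums \cite{Nag}. It is known that single entries govern the typical behaviour of the top eigenvalue when the fourth moment is infinite \cite{ABP,Dia}, and the relation between $\theta$ and $x$ is the outlier formula for a rank one perturbation \cite{BN}. Here that mechanism accounts for all of the small probability of a deviation, down to a distance of order $n^{-1/6}\log^{2/3}N$ from the edge.

The proofs add the rows one at a time while moving points that stay outside the spectrum. This is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the random form of Srivastava and Vershynin \cite{SV}. Our barriers follow discrete characteristics of the Marchenko-Pastur equation, an idea familiar from Dyson Brownian motion \cite{SW,AH}. Some of them receive an extra push, similar in purpose to the regularity shifts of \cite{CT}. The function that determines the push comes from the variational description of a spectral edge \cite{SC}. The new ingredient is a chain of pairs of barriers, one pair at each dyadic scale, in which the inner barriers keep the outer ones away from the spectrum. At the lower edge this leaves only martingales whose harmful jumps are deterministically small, however heavy the tails are. In particular, the question from \cite{CT} has a positive answer.

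Section \ref{sec:pre} contains two probabilistic lemmas, and Section \ref{sec:row} describes the effect of one row. In Section \ref{sec:chain} we construct the barriers and give a deterministic condition under which they survive. That condition is verified in Section \ref{sec:est}, which ends with the proofs of the main results.

\section{Preliminaries}\label{sec:pre}
Positive constants $c,C,\dots$, and those implicit in $\lesssim$, may depend on $K$, $L$ and the moment exponents $p,r$, and on nothing else. For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert-Schmidt norms, and $\preceq$ is the semidefinite order. For a random vector $X$ we write $Z(B)=\inr{BX,X}-\tr B$.

We use the Rosenthal-Burkholder inequality \cite{Pin}: martingale differences in a Hilbert space satisfy, for $r\ge2$,
\begin{equation}\label{eq:ros}
\E\Big\|\sum d_k\Big\|^r\lesssim\E\Big(\sum\E_{k-1}\|d_k\|^2\Big)^{r/2}+\sum\E\|d_k\|^r .
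\end{equation}

For a finite real sequence $d=(d_k)$ let $d^\sharp=\max_{i\le k}\sum_{i<l\le k}d_l$. The next lemma is a variant of the inequalities of Freedman \cite{Fre} and of Fuk and Nagaev \cite{Nag}.

\begin{Lemma}\label{lem:mart}
Let $(d_k)$ be adapted, with $\E_{k-1}d_k\le0$ and $\sum\E_{k-1}d_k^2\le1$, and let $t,\lambda>0$.
\begin{description}
\item{1.} If $d_k\le1/\lambda$ for all $k$, then $Pr(d^\sharp\ge t)\le2\exp(2\lambda^2-\lambda t)$.
\item{2.} If $d_k\le1$ for all $k$, then $Pr(d^\sharp\ge t)\le2e^{-t^2/32}+Ce^{-t/4}\sum\E|d_k|^r$.
\end{description}
\end{Lemma}

\proof Let $U_0=0$ and $U_k=(U_{k-1}+d_k)^+$, so that $d^\sharp=\max U_k$. The function $\psi(u)=e^{\lambda u}-\lambda u$ is minimal at $0$, increases on $[0,\infty)$, and is at least $e^{\lambda u}/2$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$
\psi(U_k)\le\psi(U_{k-1}+d_k)\le\psi(U_{k-1})+\lambda(e^{\lambda U_{k-1}}-1)d_k+2\lambda^2\psi(U_{k-1})d_k^2 .
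$$
Hence $\psi(U_k)\exp(-2\lambda^2\sum_{l\le k}\E_{l-1}d_l^2)$ is a supermartingale, and the maximal inequality gives part 1.

For part 2 let $\nu$ be the first $k$ with $d_k>8/t$, and put $d_k'=d_k\one_{\{d_k\le8/t\}}$ and $d_k''=d_k\one_{\{k>\nu\}}$. If $d^\sharp\ge t$, then either $(d')^\sharp\ge t/2$, or $\nu<\infty$ and $(d'')^\sharp\ge t/2-1$. By part 1 with $\lambda=t/8$, the first event has probability at most $2e^{-t^2/32}$. By part 1 with $\lambda=1$, applied conditionally at time $\nu$, the second has probability at most $2e^{3-t/2}Pr(\nu<\infty)$. Finally, $Pr(\nu<\infty)\le(t/8)^r\sum\E|d_k|^r$. \endproof

The following estimate is needed only at the upper edge.

\begin{Lemma}\label{lem:quad}
Let $X=(\xi_i)$ have independent coordinates with mean $0$, variance $1$ and fourth moments at most $L$. If $r\ge4$, $0\preceq B\preceq H$ and $T=\tr H^2\le1$, then
$$
\E\min\{1,|Z(B)|\}^r\lesssim\omega(H):=T^{r/2}+\sum_i\E\min\{1,|\xi_i|H_{ii}^{1/2}\}^r .
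$$
\end{Lemma}

\proof Write $\omega=\omega(H)$, which we may assume is at most $1$, and $h_i=H_{ii}$. Note that $\tr B^2\le T$, $\sum h_i^2\le T$, $(B^2)_{ii}\le B_{ii}\le h_i$ and $B_{ij}^2\le h_ih_j$. Outside an event of probability at most $\omega$, every $\xi_i$ equals $\xi_i'=\xi_i\one_{\{h_i\xi_i^2\le1\}}$, so we may work with the truncated vector. Put $\mu_i=\E\xi_i'$, $\bar\xi_i=\xi_i'-\mu_i$ and $a_i=\E|\bar\xi_i|^r$. Then $|\mu_i|\le Lh_i^{3/2}$, $\|\mu\|_2\le L\sqrt T$ and $\sum a_ih_i^{r/2}\le2^r\omega$.

The diagonal part $\sum B_{ii}(\xi_i'^2-1)$ has variance at most $LT$ and a mean of modulus at most $LT$. Also $\sum\E(h_i\xi_i'^2)^r\le\omega$. By \eqref{eq:ros}, its $r$-th absolute moment is $\lesssim\omega$.

Let $B^\circ$ be $B$ with its diagonal removed, and let $u_i=\sum_{j<i}B_{ij}\bar\xi_j$. The off-diagonal part is
$$
\inr{B^\circ\mu,\mu}+2\sum_i(B^\circ\mu)_i\bar\xi_i+2\sum_iu_i\bar\xi_i .
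$$
The first term has modulus at most $L^2T$. The second has $r$-th absolute moment $\lesssim\omega$ by \eqref{eq:ros}, because $\|B^\circ\mu\|_2\le L\sqrt T$ and $|(B^\circ\mu)_i|\le Lh_i^{1/2}$. The third is a martingale, whose $r$-th absolute moment is $\lesssim\E\|u\|_2^r+\sum a_i\E|u_i|^r$. Two more applications of \eqref{eq:ros} give
$$
\E\|u\|_2^r\lesssim T^{r/2}+\sum_ja_jh_j^{r/2}\lesssim\omega,\qquad
\E|u_i|^r\lesssim h_i^{r/2}\Big(1+\sum_ja_jh_j^{r/2}\Big)\lesssim h_i^{r/2},
$$
and the claim follows. \endproof

\section{Adding a single row}\label{sec:row}
We treat the two edges together, with $\sigma=1$ for the upper edge and $\sigma=-1$ for the lower one. A point $y\in\R$ is \emph{beyond} $z$ if $\sigma y\ge\sigma z$, and moving \emph{outward} means increasing $\sigma z$.

\begin{Definition}
Let $W\succeq0$ be an $n\times n$ matrix. A point $z\in\R$ is exterior for $W$ if $\sigma(z-W)$ is positive definite and $\tr(z-W)^{-1}<1$. For such a point set
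$$
v=\frac1{1-\tr(z-W)^{-1}},\qquad R=\sigma(z-W)^{-1},\qquad H=vR,\qquad T=\tr H^2 .
$$
\end{Definition}

The exterior points form an open half-line, on which $v>0$ and
\begin{equation}\label{eq:v}
v=1+\sigma\tr H,\qquad v'=-T,\qquad \sigma T'=-2v^2\big(\tr R^3+\sigma v(\tr R^2)^2\big)<0 .
\end{equation}
For $\sigma=-1$ the last inequality holds because $v(\tr R^2)^2\le v\tr R\,\tr R^3=(1-v)\tr R^3$. So $R$, $\sigma v$ and $T$ decrease as $z$ moves outward, and $T\to0$. In particular, the map $z\mapsto z+v(z)$ preserves order beyond any point at which $T\le1$.

Given a row $X$, a \emph{step} from $z$ replaces $W$ by $W^+=W+XX^\top$ and $z$ by $z^+=z+v$. Let
$$
Y=v\big(1-\inr{(z^+-W)^{-1}X,X}\big).
$$
The step is \emph{safe} if $\sigma=-1$ or $Y\ge1/8$. We write $v^+,R^+$ for the quantities associated with $z^+$ and $W^+$.

\begin{Lemma}\label{lem:step}
Let $z$ be exterior for $W$, with $v\le4$ and $\|H\|\le1/128$. Assume that $\E XX^\top=I$ and $\E Z(B)^2\le K\tr B^2$ for all $B\succeq0$.
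\begin{description}
\item{1.} If the step is safe, $z^+$ is exterior for $W^+$. There is a random variable $\zeta$, equal to $v^+/v-1$ whenever the step is safe, such that
$$
\zeta\ge-CT,\qquad|\zeta|\lesssim\|H\|,\qquad|\E\zeta|\lesssim\|H\|T,\qquad\E\zeta^2\lesssim\|H\|^2T .
$$
\item{2.} If $\sigma=1$ and $X,r$ are as in Lemma \ref{lem:quad}, then $Pr(Y<1/2)\lesssim\omega(H)$, $\E|\zeta|^r\lesssim\|H\|^r\omega(H)$, and for every $i$,
$$
\E\big[(R_{ii}^+)^r\one_{\rm safe}\big]\le\big(1+C\|H\|\sqrt T\big)R_{ii}^r .
$$
\end{description}
\end{Lemma}

\proof Since $\tr H\le3$, we have $\|H\|^2\le T\le3\|H\|$. Let
$$
P=H(I+\sigma H)^{-1}=\sigma v(z^+-W)^{-1}.
$$
This matrix commutes with $H$, $H/2\preceq P\preceq2H$, and $H-P=\sigma HP$. Therefore
\begin{equation}\label{eq:Y}
Y=v-\sigma\inr{PX,X}=1+\tr(HP)-\sigma Z(P).
\end{equation}
Put $g=1/Y$ if the step is safe and $g=0$ otherwise, and let $D=gPXX^\top P-HP$. The first identity in \eqref{eq:Y} shows that $0\le g\inr{PX,X}\le32$ for both values of $\sigma$. Hence
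$$
-2T\le\tr D\le64\|H\|\le1/2 .
$$
For a safe step, $\sigma(z^+-W^+)=vP^{-1}-\sigma XX^\top$ is positive definite, and the Sherman-Morrison formula gives
\begin{equation}\label{eq:SM}
vR^+=H+\sigma D,\qquad 1-\tr(z^+-W^+)^{-1}=(1-\tr D)/v>0 .
\end{equation}
Thus $z^+$ is exterior, and we may take $\zeta=\tr D/(1-\tr D)$. The two pointwise bounds follow.

To estimate the moments, let $g_0=Y^{-1}\one_{\{Y\ge1/8\}}$ and define $D_0$ like $D$, with $g_0$ in place of $g$. One has $|g_0-1|\le8|Y-1|$ and $|g_0-1+(Y-1)|\le8(Y-1)^2$. By \eqref{eq:Y}, $|\E Y-1|\le2T$ and $\E(Y-1)^2\lesssim T$. Consequently
$$
|\E g_0-1|+\E(g_0-1)^2+Pr(Y<1/8)\lesssim T .
$$
For $B\succeq0$ and $Q=PBP$,
\begin{equation}\label{eq:BD}
\tr(BD_0)=g_0Z(Q)+(g_0-1)\tr Q-\sigma\tr(QH).
\end{equation}
Using $\E g_0Z(Q)=\E(g_0-1)Z(Q)$ and the Cauchy-Schwarz inequality, we get
\begin{equation}\label{eq:mom}
\begin{split}
|\E\tr(BD_0)|&\lesssim\sqrt T\|Q\|_{HS}+\|H\|\tr Q,\\
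\E(\tr(BD_0))^2&\lesssim\|Q\|_{HS}^2+T(\tr Q)^2 .
\end{split}
\end{equation}
For $B=I$ we have $\|Q\|_{HS}\le4\|H\|\sqrt T$ and $\tr Q\le4T$, so the two bounds are $\lesssim\|H\|T$ and $\lesssim\|H\|^2T$. They hold for $\tr D$ too, since $|\tr D-\tr D_0|\le64\|H\|\one_{\{Y<1/8\}}$. As $|\zeta-\tr D|\le2(\tr D)^2$, part 1 is proved.

Now let $\sigma=1$, so that $D=D_0$. The matrices $B_1=P/2$ and $B_2=P^2/(4\|H\|)$ lie between $0$ and $H$. If $Y<1/2$ then $Z(B_1)>1/4$. Also, by \eqref{eq:Y} and \eqref{eq:BD},
$$
|\zeta|\lesssim\|H\|\min\{1,|Z(B_1)|+|Z(B_2)|+T\}.
$$
Lemma \ref{lem:quad} yields the first two claims of part 2.

For the last claim let $u=D_{ii}/H_{ii}$. By \eqref{eq:SM}, $R_{ii}^+=(1+u)R_{ii}$ for a safe step. Since $(PX)_i^2\le P_{ii}\inr{PX,X}$, we have $|u|\lesssim1$. Apply \eqref{eq:mom} to $B=e_ie_i^\top$, for which $\|Q\|_{HS}=\tr Q\le4\|H\|H_{ii}$. It gives $|\E u|+\E u^2\lesssim\|H\|\sqrt T$, and it remains to use $|1+u|^r\le1+ru+Cu^2$. \endproof

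\section{A chain of barriers}\label{sec:chain}
Let $W_k=\sum_{i\le k}X_iX_i^\top$, and denote the corresponding functions of $z$ by $v_k,R_k,H_k,T_k$. Set
$$
\gamma=1+\sigma\sqrt{n/N},\qquad S=\gamma N,\qquad\chi=\sqrt n/N^{3/2}.
$$
We assume that $S\ge\frac12\log^3N$, which is automatic for $\sigma=1$. Fix an integer $1\le m\le S/24$ and let $M=\chi^2m^3/\gamma^2$. All our probability bounds contain a term $Ce^{-cM}$, so we may assume that $M$ exceeds a large constant. Since $m^3\ge MS^2$,
\begin{equation}\label{eq:m}
m\ge M,\qquad m\ge S^{2/3}\gtrsim\log^2N .
\end{equation}

The expected position of the edge after $t$ rows is $f(t)=(\sqrt t+\sigma\sqrt n)^2$. The barriers will stay close to its tangent lines
$$
\ell_t(k)=f(t)+f'(t)(k-t)=k+n+\sigma\sqrt n\big(\sqrt t+k/\sqrt t\big).
$$
On $\mathcal I=[N-S/8,N+S/8]\subset[3N/4,5N/4]$ one has $|f''|\le1/N$, and so $|f'-\gamma|\le\gamma/8$. For $t'<t$ in $\mathcal I$ the function $\sigma(\ell_t-\ell_{t'})$ is decreasing. Hence, for $k\le t'$,
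\begin{equation}\label{eq:gap}
\sigma\big(\ell_t(k)-\ell_{t'}(k)\big)\ge\sigma\big(\ell_t(t')-f(t')\big)=\sqrt{n/t}\,\big(\sqrt t-\sqrt{t'}\big)^2\ge\chi(t-t')^2/6 .
\end{equation}

Let $m_j=2^jm$, and let $J$ be the largest index with $m_J\le S/24$. For each \emph{level} $0\le j\le J$ put
$$
a_j=N+4m-2m_j,\qquad b_j=N+4m-3m_j,\qquad M_j=8^jM,
$$
$$
\kappa_j=\chi m_j^2/50=\gamma\sqrt{m_jM_j}/50 .
$$
Then $a_j,b_j\in\mathcal I$. Also $\chi m_j\le\gamma/24$, and hence $M_j\le m_j$. For $0\le k\le N$ let $\rho_k=N+4m-k$. Level $j$ is \emph{active} at time $k$ if $\rho_k\ge4m_j$; level $0$ is always active. When the level is clear we omit its index and write
$$
\tau_k=b-k,\qquad F_k(z)=z+\tau_kv_k(z).
$$
For an active level, $\max\{m_j,\rho_k/4\}\le\tau_k\le\rho_k$. The value $F_k(z)$ is the position that $z$ would reach at time $b$ if it kept its present velocity. By \eqref{eq:v}, the outward derivative of $\sigma F_k$ is $1-\tau_kT_k$, which increases strictly to $1$.

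Each level carries two barriers, a \emph{guard} $y_k$ and a \emph{scout} $z_k$. They start at $y_0=\ell_a(0)$ and $z_0=\ell_b(0)$. If the level is active at time $k+1$, they move as follows.
\begin{itemize}
\item The guard takes a step: $y_{k+1}=y_k+v_k(y_k)$.
\item The scout takes a step to $\hat z=z_k+v_k(z_k)$. Let $\check z$ be the outer of the two points $\hat z$ and $\ell_b(k+1)$. Then $z_{k+1}$ is the minimizer of $\sigma F_{k+1}$ among the points beyond $\check z$.
\end{itemize}
The construction continues as long as the times are good in the following sense.

\begin{Definition}
Time $k$ is good if all earlier times are good, all earlier steps were safe, and for each active level $z_k$ is exterior for $W_k$ and
\begin{gather}
\sigma\ell_b(k)\le\sigma z_k\le\sigma y_k,\qquad T_k(z_k)\le1/\tau_k,\label{eq:P1}\\
\sigma\big(F_k(z_k)-f(b)\big)\le\kappa,\qquad|F_k(y_k)-\ell_a(b)|\le\kappa,\qquad|y_k-\ell_a(k)|\le\kappa .\label{eq:P2}
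\end{gather}
\end{Definition}

Time $0$ is good. Indeed, $\ell_t(0)=\sigma\sqrt{nt}\,f'(t)$ is exterior for $W_0=0$, with $v=f'(t)$ and $T=1/t$.

\begin{Lemma}\label{lem:geom}
Let $k$ be a good time and let $i$ be the largest active level. Every active barrier is beyond the scout of level $i$ and satisfies $\gamma/2\le v_k\le2\gamma$. Both barriers of an active level $j$ satisfy $T_k\le1/\tau_k$ and
\begin{equation}\label{eq:h}
\|H_k\|\lesssim h_k:=m_j^{3/2}\rho_k^{-2}+\rho_k^{-1}.
\end{equation}
Its guard satisfies in addition
\begin{equation}\label{eq:guard}
|v_k(y_k)-f'(a_j)|\le\chi m_j/25,\qquad\rho_k\|H_k(y_k)\|\lesssim\sqrt{m_j/M_j}.
\end{equation}
\end{Lemma}

\proof For any $t$ and any exterior $z$,
$$
\tau_k\big(v_k(z)-f'(t)\big)=\big(F_k(z)-\ell_t(b)\big)-\big(z-\ell_t(k)\big).
$$
With $t=a$ this gives the first part of \eqref{eq:guard}. With $t=b$ it gives $\sigma(v_k(z_k)-f'(b))\le\chi m_j/50$. Since $\sigma v_k(z_k)\ge\sigma v_k(y_k)$, both velocities lie in $[\gamma/2,2\gamma]$. The bound on $T_k(y_k)$ holds by monotonicity.

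Indicate levels by superscripts. If $j<i$ then $b_j-a_i\ge m_i/2$, so by \eqref{eq:gap},
$$
\sigma z_k^j\ge\sigma\ell_{b_j}(k)\ge\sigma\ell_{a_i}(k)+\chi m_i^2/24\ge\sigma y_k^i .
$$
At level $i$, since the outward derivative of $\sigma F_k$ is at most $1$,
$$
\sigma(y_k^i-z_k^i)\ge\sigma\big(F_k(y_k^i)-F_k(z_k^i)\big)\ge\chi m_i^2/6-2\kappa_i\ge\kappa_i .
$$
So all the active barriers other than $z_k^i$ are beyond $z_k^i$, at distance at least $\kappa_i$ from the spectrum.

Suppose that $\rho_k\le4S$. Then $m_i\gtrsim\rho_k$, because either $\rho_k<8m_i$, or $i=J$ and $m_i>S/48$. A barrier of level $j$ other than $z_k^i$ therefore satisfies
$$
\|H_k\|\le2\gamma/\kappa_i\lesssim\gamma/(\chi\rho_k^2)=M_j^{-1/2}m_j^{3/2}\rho_k^{-2},
$$
which implies both \eqref{eq:h} and \eqref{eq:guard}. For $z_k^i$ use $\|H_k\|\le\tau_k^{-1/2}\le m_i^{-1/2}\lesssim m_i^{3/2}\rho_k^{-2}$.

Suppose that $\rho_k>4S$. As $\rho_k\le N+S/6$, this forces $\sigma=-1$. Since $f(b)=bf'(b)^2$, $bf'(b)\le3S/2$ and $\tau_k\ge\rho_k-S/8$,
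$$
y_k\le z_k\le\ell_b(k)=f'(b)\big(bf'(b)-\tau_k\big)\le-\gamma\rho_k/4 .
$$
But $W_k\succeq0$, so $\|H_k\|\le8/\rho_k$ at both barriers. This suffices because $M_j\le m_j$. \endproof

By Lemma \ref{lem:geom} and \eqref{eq:m}, Lemma \ref{lem:step} applies to each active barrier at a good time $k$, conditionally on $X_1,\dots,X_k$ and with $X=X_{k+1}$. Define the \emph{error} of the barrier by
$$
\eta_{k+1}=(\tau_k-1)v_k\zeta
$$
if $k$ is good and its level is active at time $k+1$, and by $\eta_{k+1}=0$ otherwise. For a safe step from $z$,
\begin{equation}\label{eq:eta}
\eta_{k+1}=\tau_{k+1}\big(v_{k+1}(z^+)-v_k(z)\big)=F_{k+1}(z^+)-F_k(z).
\end{equation}

\begin{Theorem}\label{thm:det}
Assume that every step taken at a good time is safe. Assume also that at each level $j$ the errors of the guard satisfy $\eta^\sharp\le\kappa_j$ and $(-\eta)^\sharp\le\kappa_j$, and those of the scout satisfy $(\sigma\eta)^\sharp\le\kappa_j$. Then time $N$ is good.
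\end{Theorem}

\proof Let $k<N$ be good, and fix a level that is active at time $k+1$. By \eqref{eq:eta}, $F_{k+1}(y_{k+1})-\ell_a(b)$ is the sum of the errors of the guard, so its modulus is at most $\kappa$. The same bound holds for the convex combination
$$
y_{k+1}-\ell_a(k+1)=\Big(1-\frac1{\tau_k}\Big)\big(y_k-\ell_a(k)\big)+\frac1{\tau_k}\big(F_k(y_k)-\ell_a(b)\big).
$$

Turning to the scout, let $U_k=\sigma(F_k(z_k)-f(b))$. The point $\hat z$ is exterior for $W_{k+1}$, hence so is $\check z$. We claim that
\begin{equation}\label{eq:lind}
U_{k+1}\le\sigma\big(F_{k+1}(\check z)-f(b)\big)\le\max\{U_k,0\}+\sigma\eta_{k+1}.
\end{equation}
The first inequality holds by the definition of $z_{k+1}$. If $\check z=\hat z$, the second follows from \eqref{eq:eta}. Otherwise $\check z=\ell_b(k+1)$ is strictly beyond $\hat z$, while $z_k$ is beyond $\ell_b(k)$. Hence $\sigma v_k(z_k)<\sigma f'(b)$, and
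$$
\sigma\big(F_{k+1}(\check z)-f(b)\big)=\tau_{k+1}\sigma\big(v_{k+1}(\check z)-f'(b)\big)\le\tau_{k+1}\sigma\big(v_{k+1}(\hat z)-v_k(z_k)\big)=\sigma\eta_{k+1}.
$$
This proves \eqref{eq:lind}. Iterating it from $U_0=0$ bounds its middle term by $(\sigma\eta)^\sharp\le\kappa$. So \eqref{eq:P2} holds at time $k+1$.

The outward derivative of $\sigma F_{k+1}$ is nonnegative at its minimizer, so $T_{k+1}(z_{k+1})\le1/\tau_{k+1}$. By construction $z_{k+1}$ is beyond $\ell_b(k+1)$. Next, $y_{k+1}$ is beyond $\hat z$ because steps preserve order, and beyond $\ell_b(k+1)$ by \eqref{eq:gap}. Thus it is beyond $\check z$, and by \eqref{eq:gap} again,
$$
\sigma F_{k+1}(\check z)\le\sigma f(b)+\kappa<\sigma\ell_a(b)-\kappa\le\sigma F_{k+1}(y_{k+1}).
$$
By convexity, the minimizer lies between $\check z$ and $y_{k+1}$. This completes \eqref{eq:P1} at time $k+1$. \endproof

\section{Estimates on the errors and the location of the edges}\label{sec:est}
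We now verify the hypotheses of Theorem \ref{thm:det}. For $\sigma=-1$ we use only Assumption \ref{ass}. For $\sigma=1$ the entries are as in Theorem B, and $p\ge4$ is fixed.

\subsection{The guards and the lower edge}
Fix a barrier of level $j$. Since $\tau_kT_k\le1$, Lemma \ref{lem:step} and \eqref{eq:h} give
$$
|\E_k\eta_{k+1}|\lesssim\gamma h_k,\qquad\E_k\eta_{k+1}^2\lesssim\gamma^2\rho_kh_k^2,\qquad|\eta_{k+1}|\lesssim\gamma\rho_kh_k .
$$
While the level is active, $\rho_k$ runs over distinct integers in $[4m_j,2N]$. By \eqref{eq:m}, $\log(2N)\lesssim\sqrt{m_j}$, and therefore
\begin{equation}\label{eq:sums}
\sum_kh_k\lesssim\sqrt{m_j},\quad\sum_k\rho_kh_k^2\lesssim m_j,\quad\rho_kh_k\lesssim\sqrt{m_j},\quad\sum_kh_k\rho_k^{-1/2}\lesssim1 .
\end{equation}
For a large constant $C_1\ge1$ set
$$
d_k=\frac{\eta_k-\E_{k-1}\eta_k}{C_1\gamma\sqrt{m_j}},\qquad t_j=\frac{\sqrt{M_j}}{100C_1}.
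$$
Then $|d_k|\le1$ and $\sum\E_{k-1}d_k^2\le1$. As $M$ is large, $\sum|\E_{k-1}\eta_k|\le\kappa_j/2$. So, for either sign,
\begin{equation}\label{eq:red}
(\pm\eta)^\sharp>\kappa_j\quad\Longrightarrow\quad(\pm d)^\sharp\ge t_j .
\end{equation}

\begin{Lemma}\label{lem:low}
With probability at least $1-Ce^{-cM}$, the errors of all the guards satisfy the hypothesis of Theorem \ref{thm:det}. If $\sigma=-1$, the same is true of the scouts.
\end{Lemma}

\proof For a guard, \eqref{eq:guard} gives $|\eta_k|\lesssim\gamma\sqrt{m_j/M_j}$. Thus $|d_k|\le M_j^{-1/2}$ if $C_1$ is large enough. For a scout with $\sigma=-1$, the bound $\zeta\ge-CT$ gives $\sigma\eta_k\le C\gamma$. Since $|\E_{k-1}\eta_k|\lesssim\gamma$ and $M_j\le m_j$, we have $\sigma d_k\le M_j^{-1/2}$. In each case, part 1 of Lemma \ref{lem:mart} with $\lambda=t_j/4$ bounds the probability of the relevant event in \eqref{eq:red} by $2e^{-t_j^2/8}$. Sum over $j$, recalling that $M_j=8^jM$. \endproof

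When $\sigma=-1$ every step is safe, so nothing more is needed at the lower edge.

\subsection{The upper edge}
\begin{Lemma}\label{lem:up}
Let $\sigma=1$. With probability at least $1-Ce^{-cM}-C\Lambda_p$, the errors of all the scouts satisfy the hypothesis of Theorem \ref{thm:det}, and at each good time $k<N$ the step from any point beyond the innermost active scout is safe.
\end{Lemma}

\proof Let $r=2p$ and consider the scout of level $j$ while it is active. Moving outward decreases $R$. Hence part 2 of Lemma \ref{lem:step} and \eqref{eq:sums} give, for each coordinate $l$,
$$
\E\big[R_k(z_k)_{ll}^r\one_{\{k\text{ good}\}}\big]\le z_0^{-r}\prod_{k'<k}\big(1+Ch_{k'}\rho_{k'}^{-1/2}\big)\lesssim w^{-2r}.
$$
The same bound holds for $H_k(z_k)_{ll}$, as $v_k\le4$. Let $\omega_k^j$ be $\omega(H_k(z_k))$, computed for the law of $X_{k+1}$, if $k$ is good, and let it be $0$ otherwise. Since
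$$
\min\{1,|\xi|H_{ll}^{1/2}\}^r\le\min\{1,|\xi|/w\}^r\big(1+(w^2H_{ll})^r\big),
$$
we have, uniformly in $j$,
$$
\E\omega_k^j\lesssim\alpha_k:=\rho_k^{-p}+\sum_l\E\min\{1,|\xi_{k+1,l}|/w\}^p .
$$
By \eqref{eq:m}, $\sum\rho_k^{-p}\lesssim m^{1-p}\le N^{-p/2}$. By the Paley-Zygmund inequality $Pr(|\xi_{kl}|\ge1/2)\gtrsim1$, so $\Lambda_p\gtrsim w^{-p}\ge N^{-p/2}$. Therefore $\sum_{k<N}\alpha_k\lesssim\Lambda_p$.

By Lemma \ref{lem:step} and \eqref{eq:sums}, $\sum\E|d_k|^r\lesssim\sum\E\omega_k^j\lesssim\Lambda_p$. Part 2 of Lemma \ref{lem:mart} gives $Pr(d^\sharp\ge t_j)\le2e^{-t_j^2/32}+Ce^{-t_j/4}\Lambda_p$. Summing over $j$ proves the first claim.

At time $k$ the innermost scout belongs to the largest active level, which is not random. By Lemma \ref{lem:step}, the probability that $k$ is good and $Y<1/2$ for this scout is $\lesssim\alpha_k$. Beyond this scout, $Y/v=1-\inr{(z^+-W_k)^{-1}X_{k+1},X_{k+1}}$ is nondecreasing in $z$, and $1\le v\le4$. So if $Y\ge1/2$ at the scout, then $Y\ge1/8$ at all points beyond it. Summing over $k$ proves the second claim. \endproof

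\subsection{Locating the edges}
Put $\Pi=0$ if $\sigma=-1$ and $\Pi=\Lambda_p$ if $\sigma=1$. From here on $v,R,T$ refer to $W_N=A^\top A$.

\begin{Theorem}\label{thm:point}
Let $S\ge\frac12\log^3N$, let $1\le m\le S/24$ be an integer and let $M=\chi^2m^3/\gamma^2$. With probability at least $1-Ce^{-cM}-C\Pi$ there is an exterior point $y$ with $\gamma/2\le v(y)\le2\gamma$, $T(y)\le1/m$ and
$$
\tfrac12\chi m^2\le\sigma\big(y-f(N)\big)\le2\chi m^2,\qquad\tfrac12\chi m\le\sigma\big(\gamma-v(y)\big)\le2\chi m .
$$
Moreover, let $\sigma=1$ and fix $t\ge N$ for which $z=\ell_t(N)\ge f(N)+2\chi m^2$. With the same probability bound, $z$ is exterior, $T(z)\le1/m$ and $|v(z)-f'(t)|\le\chi m$.
\end{Theorem}

\proof By Theorem \ref{thm:det} and Lemmas \ref{lem:low} and \ref{lem:up}, time $N$ is good with the stated probability. Let $y$ be the final position of the guard of level $0$, for which $\tau_N=m$ and $a=N+2m\le7N/6$. Both
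$$
\frac{\sigma(\ell_a(N)-f(N))}{\chi m^2}\qquad\text{and}\qquad\frac{\sigma(\gamma-f'(a))}{\chi m}
$$
lie in $[(N/a)^{3/2},1]\subset[3/4,1]$. The first assertion now follows from \eqref{eq:P2} and Lemma \ref{lem:geom}.

In the second assertion $t\ge a$, because $\ell_t(N)$ increases with $t\ge N$. Give level $0$ an additional guard, started at $\ell_t(0)$. Steps preserve order, so it stays beyond the original guard. Thus its values of $H$ and $T$ are smaller, its velocity is in $[1,2\gamma]$, and its steps are safe on the event of Lemma \ref{lem:up}. The proof of Lemma \ref{lem:low} and the first paragraph of the proof of Theorem \ref{thm:det} apply to it, with $\ell_t$ in place of $\ell_a$. Its final position $y'$ therefore satisfies $|y'-z|\le\chi m^2/50$ and $|v(y')-f'(t)|\le\chi m/25$. Both $y'$ and $z$ are beyond $y$, where $|v'|=T\le1/m$, and the assertion follows. \endproof

An exterior point bounds the spectrum from one side. Comparing three such points gives the other side as well.

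\begin{Corollary}\label{cor:edge}
Let $s=s_{\max}(A)$ if $\sigma=1$ and $s=s_{\min}(A)$ if $\sigma=-1$. If $S\ge\frac12\log^3N$ and $0<\eps\le1$, then
$$
Pr\big(|s-\gamma\sqrt N|>\eps\gamma\sqrt n\big)\le C\exp(-c\gamma n\eps^{3/2})+C\Pi .
$$
\end{Corollary}

\proof We may assume that $\gamma n\eps^{3/2}$, and hence $\sqrt\eps S$, is large. Let $k_0=5000$ and $m=\lfloor\sqrt\eps S/(24k_0)\rfloor$, so that $M\gtrsim\gamma n\eps^{3/2}$. Apply Theorem \ref{thm:point} with $m$, $6m$ and $k_0m$, and call the resulting points $y_1,y_2,y_3$. They are ordered outward, and
$$
|y_2-y_1|\le72\chi m^2,\qquad|v(y_1)-v(y_2)|\ge\chi m .
$$
By \eqref{eq:v}, $T(y_1)\ge1/(72m)$. Therefore
$$
\tr R(y_1)^2\ge\frac1{288\gamma^2m}>4\cdot\frac4{k_0\gamma^2m}\ge4\tr R(y_3)^2 .
$$
If the distance from $y_1$ to the spectrum were at least $|y_3-y_1|$, we would have $R(y_3)\succeq R(y_1)/2$, a contradiction. Hence $0<\sigma(y_1-s^2)\le2k_0^2\chi m^2$. Since $0<\sigma(y_1-f(N))\le2\chi m^2$ and $f(N)=\gamma^2N$,
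$$
|s^2-\gamma^2N|\le2k_0^2\chi m^2\le\eps\chi S^2=\eps\gamma^2\sqrt{Nn}.
$$
Divide by $s+\gamma\sqrt N\ge\gamma\sqrt N$. \endproof

\subsection{Proofs of Theorems A and B}
\noindent{\bf Proof of Theorem A.} Let $\sigma=-1$. Since $S\ge(N-n)/2$, part 2 is contained in Corollary \ref{cor:edge}.

In part 1 we may assume that $n\eps^{3/2}$ is large. Then $\eps n\ge8$ and $\eps N\ge(n\eps^{3/2})^{2/3}N^{1/3}\ge8\log^3N$. If $\eps\le2\gamma$, apply Corollary \ref{cor:edge} with $\eps/(2\gamma)$ in place of $\eps$.

Let $\eps>2\gamma$. Then $\sqrt N-\sqrt n=\gamma\sqrt N<\eps\sqrt n$, so only an upper bound on $s_{\min}(A)$ is needed. Keep the first $n'=n-\lceil\eps n/8\rceil$ columns. This preserves Assumption \ref{ass} and does not decrease $s_{\min}$. We have $\sqrt n-\sqrt{n'}\le\eps\sqrt n/4$, and $\gamma'=1-\sqrt{n'/N}$ lies in $[\eps/16,3\eps/4]$. Apply Corollary \ref{cor:edge} to the submatrix, with $1$ in place of $\eps$. With probability at least $1-Ce^{-c\eps n}$,
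$$
s_{\min}(A)\le\sqrt N-\sqrt{n'}+\gamma'\sqrt{n'}\le\sqrt N-\sqrt n+\eps\sqrt n .
$$
\endproof

For Theorem B we need one more lemma, which identifies the size at which a single entry pushes the norm above $x$.

\begin{Lemma}\label{lem:entry}
In the setting of part 2 of Theorem B, let $A(u)$ be $A$ with $\xi_{11}$ replaced by $u$, and fix $0<\delta<1$. With probability tending to $1$, $\|A(u)\|<x$ for all $|u|\le(1-\delta)\theta$, and $\|A(u)\|>x$ for all $|u|\ge(1+\delta)\theta$.
\end{Lemma}

\proof Let $z=x^2=O(N)$. The equation for $\theta$ reads
\begin{equation}\label{eq:theta}
\theta^2/w^2+w^2/\theta^2=(z-N-n)/w^2,
\end{equation}
so $w\le\theta=O(w)$. Write $A(u)=\left(\begin{smallmatrix}u&\mathbf r^\top\\ \mathbf c&A'\end{smallmatrix}\right)$. Since $n\min\{\eps,1\}^{3/2}\to\infty$, we can choose integers $m$ with $mn^{1/3}/N\to\infty$ and $m=o(N\min\{\eps,1\}^{1/2})$. Then $M\to\infty$, $\chi m=o(\sqrt{n/N})$ and $\chi m^2=o(\eps w^2)$, whereas $z-(\sqrt N+\sqrt n)^2\ge2\eps w^2$. Also $\Lambda_5\to0$.

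So the second part of Theorem \ref{thm:point} applies to $A'$ at the point $z$. For the corresponding tangent line, $f'(t)=1+(n-1)/\theta'^2$, where $\theta'=((n-1)t)^{1/4}$ solves \eqref{eq:theta} for the dimensions $N-1$ and $n-1$. This change of dimensions alters the right side of \eqref{eq:theta} by $O(1/n)$, so $\theta'/\theta\to1$. Thus, with probability tending to $1$, $\|A'\|<x$ and $G=(z-A'^\top A')^{-1}$ satisfies
$$
v=(1-\tr G)^{-1}=1+n/\theta^2+o(\sqrt{n/N}),\qquad\tr G^2\le1/m=o(n/N).
$$
Condition on such an $A'$ and put $\tilde G=(z-A'A'^\top)^{-1}$. Then $\tr\tilde G^k=\tr G^k+(N-n)z^{-k}$ for $k=1,2$. Since $z=(1+n/\theta^2)(\theta^2+N)$, Chebyshev's inequality gives, in probability,
\begin{align*}
1-\inr{G\mathbf r,\mathbf r}&=(1+o(1))/v,\\
z\big(1-\inr{\tilde G\mathbf c,\mathbf c}\big)&=z/v-(N-n)+o(w^2)=\theta^2+n+o(w^2)=(1+o(1))v\theta^2 .
\end{align*}
Also $\inr{A'G\mathbf r,\mathbf c}=o(\theta)$ in probability, since its second moment is at most $z\tr G^2=o(n)$.

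The smallest eigenvalue of $\left(\begin{smallmatrix}xI&-A(u)\\-A(u)^\top&xI\end{smallmatrix}\right)$ is $x-\|A(u)\|$. The block that corresponds to $A'$ is positive definite, and its Schur complement is
$$
\begin{pmatrix}x(1-\inr{G\mathbf r,\mathbf r})&-u-\inr{A'G\mathbf r,\mathbf c}\\-u-\inr{A'G\mathbf r,\mathbf c}&x(1-\inr{\tilde G\mathbf c,\mathbf c})\end{pmatrix}.
$$
Its diagonal entries are positive, so $x-\|A(u)\|$ has the sign of its determinant. The determinant is $(1+o(1))\theta^2-(u+o(\theta))^2$, with error terms that do not depend on $u$. \endproof

\noindent{\bf Proof of Theorem B.} Part 1 is Corollary \ref{cor:edge} for $\sigma=1$, applied with $\eps/2$, because $1\le\gamma\le2$.

For part 2, let $-\alpha$ be the index of regular variation, so that $\alpha\ge4$, and let $p=\alpha+1$. Put $\pi(u)=Nn\,Pr(|\xi|>u)$. Since $\E\xi^4<\infty$, $\pi(w)\to0$. For large $n$, regular variation gives $\pi(w)\ge N^{-\alpha}$, and Karamata's theorem \cite{BGT} gives
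$$
\Lambda_p=pw^{-p}\int_0^wu^{p-1}\pi(u)\,du\lesssim\pi(w).
$$
Also, $\pi(\theta)$ and $\pi(w)$ are of the same order, because $w\le\theta=O(w)$.

Fix $0<\delta<1$ and condition on the event $\max|\xi_{ij}|\le\delta w$. The entries remain independent and identically distributed, with mean $\mu=O((\delta w)^{-3})$ and, for large $n$, variance in $[1/2,1]$. Let $\hat A$ be the matrix of standardized entries. Then
$$
\|A\|\le\|\hat A\|+|\mu|w^2=\|\hat A\|+o(\eps\sqrt n).
$$
The entries of $\hat A$ have fourth moments $\lesssim1$, and
$$
\Lambda_{p+1}(\hat A)\lesssim Nn\,\E|\xi/w|^{p+1}\one_{\{|\xi|\le\delta w\}}\le\delta\Lambda_p,
$$
with constants independent of $\delta$. Apply part 1 to $\hat A$, with $p+1$ and $\min\{\eps,1\}/2$. If $C_\xi$ is large, the exponential term is $o(N^{-\alpha})$, and so
$$
Pr\big(\|A\|>x,\ \max|\xi_{ij}|\le\delta w\big)\le(C\delta+o(1))\pi(w).
$$

The event in Lemma \ref{lem:entry} is independent of $\xi_{11}$, and all the entries play the same role. A union bound over the position of an entry exceeding $\delta w$ gives
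$$
Pr(\|A\|>x)\le\pi((1-\delta)\theta)+o(1)\pi(\delta w)+(C\delta+o(1))\pi(w).
$$
Bonferroni's inequality for the events $\{|\xi_{ij}|>(1+\delta)\theta,\ \|A\|>x\}$ gives
$$
Pr(\|A\|>x)\ge(1-o(1))\pi((1+\delta)\theta)-\pi(w)^2 .
$$
Divide by $\pi(\theta)$. Since $\pi((1\pm\delta)\theta)/\pi(\theta)\to(1\pm\delta)^{-\alpha}$, the claim follows on letting $n\to\infty$ and then $\delta\to0$. \endproof

\noindent{\bf Proof of the sharp quantitative Bai-Yin Theorem.} The fourth moments are at most $L^{4/q}$, so Assumption \ref{ass} holds, and the first estimate is part 1 of Theorem A. The second is part 1 of Theorem B with $p=q$, since $\Lambda_q\le L(Nn)^{1-q/4}$. \endproof

\begin{Remark}\label{rem:opt}
{\rm The term $(Nn)^{1-q/4}$ is needed for all $N\ge n$. Let $u=4w$ and let $\xi$ be symmetric, with $|\xi|=u$ with probability $u^{-q}$ and $|\xi|=a$ otherwise, where $a$ is chosen so that $\E\xi^2=1$. Then $1-u^{-2}\le a^2\le1$ and $\E|\xi|^q\le2$. A column containing an entry $\pm u$ has squared length at least
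$$
(N-1)(1-u^{-2})+u^2\ge N+14\sqrt{Nn}>(\sqrt N+2\sqrt n)^2 .
$$
Such a column exists with probability $1-(1-u^{-q})^{Nn}\ge\frac124^{-q}(Nn)^{1-q/4}$.}
\end{Remark}

\end{document}
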